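# Taylor Expansions for Certifiable Functionals of a Poisson Process under Infinite Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variational formula of Molchanov and Zuyev expands the expectation $\mathbf E_{\mu+\eta}F$ of a Poisson functional in powers of a perturbation $\eta$ of the intensity measure $\mu$. It can hold for all bounded $F$ only if $\mu$ and $\mu+\eta$ are at finite Hellinger distance. We prove it without restricting this distance, under a structural assumption: once the process is revealed on a stopping set, each level set of $F$, or its complement, is a union of local events on which the perturbation has cost at most $w<\log 2$. The number of these events and their overlaps are arbitrary. The stopping set must satisfy one of two exponential moment conditions. The first is linear in $\eta$ and gives absolute convergence. The second is quadratic, applies to absolutely continuous $\eta$, and gives the formula with improper integrals. Neither $\log 2$ nor the constants in the two exponents can be improved.

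**Key-words:** Poisson process, perturbation analysis, analyticity, difference operators, stopping sets, coverage

**AMS Subject Classification** Primary: 60G55. Secondary: 60D05, 60G40.

## 1 Introduction

The law of a Poisson process $\Pi$ is specified by its intensity measure $\mu$, so the mean $\mathbf E_\mu F$ of a functional $F(\Pi)$ is a function of $\mu$. Sensitivity analysis and optimisation of Poisson models rest on the formula

$$\mathbf E_{\mu+\eta}F=\sum_{n=0}^\infty\frac1{n!}\int_{X^n}\overline{\Delta^n_\mu}(x_1,\dots,x_n)\,\eta(dx_1)\cdots\eta(dx_n),\tag{1.1}$$

where $\overline{\Delta^n_\mu}$ is the expected $n$-th order difference of $F$. Molchanov and Zuyev [11, Theorem 2.1] proved it for finite measures and functionals with a product-type bound.

For finite $\eta$ it is now known that $\mathbf E_{\mu+|\eta|}|F|<\infty$ suffices (cf. [8, Chapter 19]). Last [6, Theorem 4.1] covered square integrable $F$ and infinite perturbations that satisfy an $L^2$ condition. He also showed that (1.1) can hold for all bounded $F$ only when the Hellinger distance between $\mu$ and $\mu+\eta$ is finite [6, Theorem 5.1]. This excludes even a change of the rate of a stationary process. Analyticity in that scalar rate was obtained by Zazanis [14] and by Bordenave and Torrisi [2] for functionals determined by suitable stopping times or stopping sets.

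In this paper we establish (1.1) for signed, inhomogeneous perturbations that may make the two Poisson laws mutually singular. The main result, in Section 2, assumes that outside a stopping set $Z$ the level sets of $F$ have *witnesses* of cost at most $w<\log 2$, and that an exponential moment associated with $Z$ is finite. Witnesses are required for only one of the two answers to the question whether $F>t$. Consequently the theorem applies to extreme values and coverage events, which need not be determined by any stopping set of finite mass. The case $Z=X$ contains [11, Theorem 2.1]. If a bounded $F$ is determined by $Z$ and $\mathbf E_\mu e^{c\mu(Z)}<\infty$, we obtain convergence for relative perturbations of size less than $\sqrt c$.

Section 3 shows that the three constants in the theorem are optimal, and that the radius $\sqrt c$ is optimal for $0<c\le1$. Section 4 contains applications.

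Events with cheap witnesses are Poisson counterparts of Boolean DNF formulas of bounded width. Bounds on the Fourier coefficients of such formulas, with non-optimal constants, follow from Håstad's switching lemma [4]; see Mansour [10] and Tal [13]. These results suggested our approach. The idea of controlling a coefficient through the satisfied terms that cover its variables is due to Lecomte and Tan [9]. Our proof uses an exact inclusion–exclusion identity in place of the switching lemma. The quadratic condition is modelled on Novikov's criterion [12].

Our notation is as follows.

- $X$: a locally compact Polish space, exhausted by compact sets $X_k$, each in the interior of the next. All measures are finite on compact sets.
- $\mathcal N$: the counting measures (configurations) on $X$. Functions on $\mathcal N$ are assumed measurable.
- $\mathbf P_\mu,\mathbf E_\mu$: the Poisson law with intensity measure $\mu$ and its expectation.
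- $\eta=\eta^+-\eta^-$: a perturbation, where $\eta^\pm$ are mutually singular, possibly infinite, and $\eta^-\le\mu$.
- $\kappa=|\eta|$, $\ \eta_k=\eta|_{X_k}$, $\ \kappa_k=\kappa|_{X_k}$.
- $h:X\to[0,\infty]$: a fixed Borel function, finite $\mu$-a.e., such that $\kappa|_{\{h<\infty\}}=h\mu$.
- $\Delta_SF(\varphi)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}F(\varphi+J)$ for a finite configuration $S$, multiple points being treated as distinct.
- $\overline{\Delta^n_\mu}(x_1,\dots,x_n)=\mathbf E_\mu\Delta_{\{x_1,\dots,x_n\}}F(\Pi)$.
- $\Lambda_\kappa=\sum_{n\ge0}\kappa^n/n!$, regarded as a measure on finite configurations.
- $\|F\|_\kappa=\int\mathbf E_\mu|\Delta_SF(\Pi)|\,\Lambda_\kappa(dS)$. If this is finite, the integrals and the series in (1.1) converge absolutely.

## 2 Expansions under infinite perturbations

We first define the class of functionals and state the result. The proof treats witnesses and stopping sets separately and then combines them.

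### 2.1 Certifiable functionals and the main result

**Definition 2.1.** A *witness* is a pair $(\xi,V)$ of a finite configuration and a Borel set. A configuration $\varphi$ *satisfies* it if $\xi\le\varphi$ and $(\varphi-\xi)(V)=0$. Its *cost* is
$$\sum_{x\in\xi}\log(1+h(x))+\kappa(V).$$
A *system of witnesses* is a family $\{(\xi,V_i(\xi)):\xi\in E_i,\ i\ge1\}$, where the $E_i$ are measurable sets of finite configurations and $\mathbb 1_{x\in V_i(\xi)}$ is jointly measurable. It *generates* the event that at least one of its witnesses is satisfied.

A bounded function $H$ on $\mathcal N$ is *$w$-certifiable* if, for each real $t$, one of the events $\{H>t\}$ and $\{H\le t\}$ is generated by a system of witnesses of cost at most $w$.

For stopping sets (cf. [15]) we use the general definition from [7].

**Definition 2.2.** A map $Z$ from $\mathcal N$ to Borel sets is a *stopping set* if $\mathbb 1_{x\in Z(\omega)}$ is jointly measurable and $Z(\varphi)=Z(\omega)$ whenever $\varphi$ and $\omega$ agree on $Z(\omega)$. The *sections* of $F$ are the functions
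$$F_\omega(\varphi)=F\big(\omega|_{Z(\omega)}+\varphi|_{Z(\omega)^c}\big),\qquad\omega\in\mathcal N.$$
We call $F$ *determined by $Z$* if all its sections are constant, and *$w$-certifiable outside $Z$* if all its sections are $w$-certifiable. An *envelope* of $F$ is a real function $G\ge\max(1,|F|)$ determined by $Z$.

The events determined by $Z$ form a $\sigma$-algebra $\mathcal F_Z$. A function determined by $Z$ is $0$-certifiable outside $Z$.

**Theorem 2.1.** *Let $F$ be $w$-certifiable outside a stopping set $Z$, with envelope $G$ and $w<\log2$.*

**(i)** *If*
$$C_1=\mathbf E_{\mu+|\eta|}\big[G\,e^{2|\eta|(Z)}\big]<\infty,\tag{2.1}$$
*then $\mathbf E_{\mu+\eta}|F|<\infty$, $\|F\|_{|\eta|}\le3C_1$, and (1.1) holds.*

**(ii)** *Let $\eta=g\mu$, where $g\ge-1$ is locally square integrable, and put $Q=\int_Zg^2\,d\mu$. Assume that*
$$C_2=\mathbf E_\mu\big[G^2e^{r^2Q}\big]<\infty\tag{2.2}$$
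*for some $r>1$, decreased if necessary so that $rw<\log 2$. Then $\mathbf E_{\mu+\eta}|F|<\infty$, the limits*
$$c_n=\lim_{k\to\infty}\frac1{n!}\int_{X_k^n}\overline{\Delta^n_\mu}\,d\eta^n$$
*exist, $|c_n|\le3\sqrt{C_2}\,r^{-n}$, and $\mathbf E_{\mu+\eta}F=\sum_{n\ge0}c_n$.*

Analyticity in the total variation norm [11, Corollary 2.2] has the following counterpart for bounded relative perturbations.

**Corollary 2.2.** *Let $F$ be certifiable outside $Z$ by witnesses with $|\xi|+\mu(V)\le\ell$, and let $C=\mathbf E_\mu[G^2e^{c\mu(Z)}]<\infty$ for an envelope $G$ and some $c>0$. Put $R=\min\{\sqrt c,\ \ell^{-1}\log2\}$. Then $\overline{\Delta^n_\mu}\in L^1(\mu^n)$ for all $n$, and (1.1) holds for $\eta=g\mu$ whenever $g\ge-1$ and $\|g\|_\infty<R$. Its $n$-th term is at most $3\sqrt C(\|g\|_\infty/R)^n$ in modulus. In particular, $g\mapsto\mathbf E_{(1+g)\mu}F$ is analytic at the origin of $L^\infty(\mu)$.*

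*Remark 2.1.* For finite $\eta$, take $Z=X$ and $G=1+|F|$. Then (2.1) becomes $\mathbf E_{\mu+|\eta|}|F|<\infty$, which follows from the product bound of [11, Theorem 2.1], read almost everywhere with respect to the powers of $|\mu|+|\eta|$. That theorem also admits finite signed intensities $\nu$, for which its definition amounts to $\mathbf E_\nu F=\int\Delta_SF(\emptyset)\Lambda_\nu(dS)$. This version follows by applying (i) at the zero measure with perturbation $|\mu|+|\eta|$ and expanding $(\mu+\eta)^n$ binomially.

*Remark 2.2.* For $Z=X$, condition (2.2) reads $g\in L^2(\mu)$ and $F\in L^2(\mathbf P_\mu)$. This is the hypothesis of [6, Theorem 4.1] with reference measure $\mu$. That theorem also allows other reference measures and gives absolutely convergent integrals. The gain in (ii) is that $g^2$ is integrated only over $Z$.

We shall repeatedly use the elementary identity
$$\int\sum_{J\subseteq S}f(J,S\setminus J)\,\Lambda_\kappa(dS)=\iint f(J,J')\,\Lambda_\kappa(dJ)\Lambda_\kappa(dJ').\tag{2.3}$$
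It also yields the known finite case:

**(F)** *If $\mathbf E_{\mu+\kappa_k}|F|<\infty$, then (1.1) holds for $\eta_k$, with absolute convergence.*

Indeed, (2.3) for $\eta_k$ gives $\int\Delta_SF(\varphi)\Lambda_{\eta_k}(dS)=e^{-\eta(X_k)}\int F(\varphi+J)\Lambda_{\eta_k}(dJ)$. The $\mathbf P_\mu$-mean of the right-hand side is $\mathbf E_{\mu+\eta_k}F$, because $\Pi|_{X_k}$ has law $e^{-\nu(X_k)}\Lambda_{\nu|_{X_k}}$ under $\mathbf P_\nu$, and $\Lambda_{\nu+\nu'}$ is the convolution of $\Lambda_\nu$ and $\Lambda_{\nu'}$. The same computation with absolute values justifies Fubini's theorem.

### 2.2 Events with cheap witnesses

Throughout this subsection $w<\log 2$ and $q=e^w-1<1$.

**Proposition 2.3.** *If $A$ is generated by witnesses of cost at most $w$, then*
$$\int_{S\ne\emptyset}\mathbf E_\mu|\Delta_S\mathbb 1_A(\Pi)|\,\Lambda_\kappa(dS)\le q\,\mathbf P_\mu(A),\tag{2.4}$$
*and (1.1) holds for $F=\mathbb 1_A$. Consequently, every $w$-certifiable $H$ satisfies*
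$$\|H\|_\kappa\le3\sup|H|,\qquad \mathbf E_{\mu+\eta_k}H\to\mathbf E_{\mu+\eta}H.\tag{2.5}$$

The proof rests on a deterministic estimate. Assume that $\kappa$ is diffuse, and fix a locally finite set $\psi$ on which $h$ is finite. Define a measure $\Theta_\psi$ on finite subsets of $X$ by
$$\int f\,d\Theta_\psi=\sum_{\sigma\subseteq\psi\text{ finite}}\ \prod_{x\in\sigma}h(x)\int f(\sigma\cup\tau)\,\Lambda_\kappa(d\tau).$$
Call a Borel set $W$ *light* if
$$\Theta_\psi\{U:\emptyset\ne U\subseteq W\}=e^{\kappa(W)}\prod_{x\in\psi\cap W}(1+h(x))-1\le q.$$
For a finite family $\mathcal W$ of sets and a finite set $Y$, let $T_{\mathcal W}(Y)$ be the indicator that $Y$ meets every member of $\mathcal W$. Finally, put $N_\psi(T)=\int|\Delta_ST(\emptyset)|\,\Theta_\psi(dS)$.

**Lemma 2.4.** *If $\mathcal W$ is a non-empty finite family of light sets, then $N_\psi(T_{\mathcal W})\le q$. If $\mathcal W_1\subseteq\mathcal W_2\subseteq\cdots$ are finite families of light sets, then $T_{\mathcal W_j}$ is a Cauchy sequence for $N_\psi$.*

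*Proof.* Order $X$ by a Borel embedding into $[0,1]$, and fix $W\in\mathcal W$. For $v\in W$ put $W_v=\{x\in W:x\le v\}$ and
$$\mathcal W^v=\{W'\setminus W_v:\ W'\in\mathcal W,\ v\notin W'\}.$$
This family consists of light sets and has fewer members than $\mathcal W$.

If $Y$ misses $W$, then $T_{\mathcal W}(Y)=0$. If $v$ is the least point of $Y\cap W$, then $T_{\mathcal W}(Y)=T_{\mathcal W^v}(Y\setminus W_v)$. Grouping the subsets $Y\subseteq S$ according to $v$ gives
$$\Delta_ST_{\mathcal W}(\emptyset)=\sum_{v\in S\cap W}(-1)^{|S\cap W_v|-1}\,\Delta_{S\setminus W_v}T_{\mathcal W^v}(\emptyset).\tag{2.6}$$
The set $U=S\cap W_v$ is a non-empty subset of $W$, and it determines $v=\max U$. For non-negative integrands, (2.3) holds for $\Theta_\psi$ with "$\le$" in place of equality, since the double integral merely drops the requirement that the two subsets of $\psi$ be disjoint. Hence
$$N_\psi(T_{\mathcal W})\le\int_{\emptyset\ne U\subseteq W}N_\psi\big(T_{\mathcal W^{\max U}}\big)\,\Theta_\psi(dU).\tag{2.7}$$
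The empty family has $T\equiv1$ and $N_\psi(T)=1$. The first statement follows by induction on the size of the family.

For an increasing sequence of families, put
$$d\big((\mathcal W_j)\big)=\lim_{m\to\infty}\sup_{i,j\ge m}N_\psi(T_{\mathcal W_i}-T_{\mathcal W_j}).$$
Let $\delta\le2$ be the supremum of $d$ over all increasing sequences of finite families of light sets. If all $\mathcal W_j$ are empty, then $d=0$. Otherwise choose $W$ that belongs to $\mathcal W_j$ for all large $j$. Subtracting two copies of (2.6) yields (2.7) for the differences $T_{\mathcal W_i}-T_{\mathcal W_j}$. Each sequence $(\mathcal W_j^v)$ is increasing, so bounded convergence gives $d\le q\delta$. Thus $\delta\le q\delta$, and $\delta=0$. □

*Proof of Proposition 2.3.* We may assume that $\mu$ and $\kappa$ are diffuse. To arrange this, pass to $X\times[0,1]$, multiply the measures by Lebesgue measure, and replace each $(\xi,V)$ by all pairs $(\tilde\xi,V\times[0,1])$ with $\tilde\xi$ projecting onto $\xi$. The costs and all quantities in the statement are unchanged. Configurations can now be treated as sets. A set $\psi$ satisfies the witness $a=(\xi,V)$ exactly when $\psi\cap W_a=\xi$, where $W_a=\xi\cup V$.

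Let $A_j$ be generated by the witnesses $(\xi,V_i(\xi))$ with $i\le j$ and $\xi\subseteq X_j$, so that $A_j\uparrow A$. Let $\mathcal S_j(\psi)$ be the finite set of these witnesses that $\psi$ satisfies. Write $T_{j,\psi}=T_{\mathcal W}$ for $\mathcal W=\{W_a:a\in\mathcal S_j(\psi)\}$. By the bound on the cost, these sets are light for $\Theta_\psi$.

We claim that, for disjoint $\varphi$ and $S$,
$$\Delta_S\mathbb 1_{A_j^c}(\varphi)=\sum_{\sigma\subseteq S}(-1)^{|\sigma|}\,\Delta_ST_{j,\varphi\cup\sigma}(\emptyset).\tag{2.8}$$
Only finitely many witnesses of $A_j$ are satisfied by subsets $\psi$ of $\varphi\cup S$. For such $\psi$, inclusion–exclusion over sets $I$ of these witnesses gives
$$\mathbb 1_{A_j^c}(\psi)=\sum_I(-1)^{|I|}\mathbb 1_{I\subseteq\mathcal S_j(\psi)}.$$
The term indexed by $I$ depends only on the points in $W_I=\bigcup_{a\in I}W_a$, so $\Delta_S$ annihilates it unless $S\subseteq W_I$. Therefore the left-hand side of (2.8) equals
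$$\sum_{\sigma\subseteq S}(-1)^{|S\setminus\sigma|}\sum_{I\subseteq\mathcal S_j(\varphi\cup\sigma)}(-1)^{|I|}\mathbb 1_{S\subseteq W_I}.$$
On the other hand, $T_{j,\psi}(Y)=\sum_{I\subseteq\mathcal S_j(\psi)}(-1)^{|I|}\mathbb 1_{Y\cap W_I=\emptyset}$. Applying $\Delta_S$ to $\mathbb 1_{Y\cap W_I=\emptyset}$ at $Y=\emptyset$ gives $(-1)^{|S|}\mathbb 1_{S\subseteq W_I}$. This proves (2.8).

A summand of (2.8) vanishes unless every point of $\sigma$ belongs to the configuration $\xi$ of some witness, in which case $h$ is finite on $\sigma$. By (2.3) and the multivariate Mecke equation [8, Theorem 4.4],
$$\|\mathbb 1_{A_j^c}\|_\kappa\le\mathbf E_\mu\iint|\Delta_{\sigma\cup\tau}T_{j,\Pi\cup\sigma}(\emptyset)|\,\Lambda_{h\mu}(d\sigma)\Lambda_\kappa(d\tau)=\mathbf E_\mu N_\Pi(T_{j,\Pi}).$$
By Lemma 2.4 this is at most $\mathbf P_\mu(A_j^c)+q\mathbf P_\mu(A_j)$. Removing the term $S=\emptyset$ gives (2.4) for $A_j$.

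The same computation for differences, together with Lemma 2.4 and bounded convergence, yields
$$\|\mathbb 1_{A_i}-\mathbb 1_{A_j}\|_\kappa\le\mathbf E_\mu N_\Pi(T_{i,\Pi}-T_{j,\Pi})\to0\qquad(i,j\to\infty).$$
Since $\Delta_S\mathbb 1_{A_j}\to\Delta_S\mathbb 1_A$ pointwise, we get $\|\mathbb 1_{A_j}-\mathbb 1_A\|_\kappa\to0$, and (2.4) follows.

Now fix $j$ and let $k\ge j$. The law of $\Pi|_{X_j}$ is the same under $\mathbf P_{\mu+\eta_k}$ and $\mathbf P_{\mu+\eta}$. Given $\Pi|_{X_j}$, the event $A_j$ depends only on the points in a finite union $U$ of sets $V_i(\xi)$, and $\kappa(U)<\infty$. The two processes can be coupled to agree on $U$ with conditional probability at least $1-\kappa(U\setminus X_k)$. Thus $\mathbf P_{\mu+\eta_k}(A_j)\to\mathbf P_{\mu+\eta}(A_j)$. By (F) and dominated convergence, (1.1) holds for $\mathbb 1_{A_j}$. Letting $j\to\infty$ proves it for $\mathbb 1_A$.

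Comparing the expansions of $\mathbb 1_A$ for $\eta_k$ and $\eta$ shows that $\mathbf P_{\mu+\eta_k}(A)\to\mathbf P_{\mu+\eta}(A)$. Both statements in (2.5) now follow from $H=-b+\int_{-b}^b\mathbb 1_{H>t}\,dt$, where $b=\sup|H|$. □

### 2.3 Change of intensity on a stopping set

The following Markov property is known; see [7, Appendix A] and [5]. We include a proof because $Z$ may contain infinitely many points.

**Lemma 2.5.** *Under $\mathbf P_\nu$ and given $\mathcal F_Z$, the process $\Pi|_{Z^c}$ is Poisson with intensity measure $\nu|_{Z^c}$. Thus $\omega\mapsto\mathbf E_\nu u_\omega$ is a version of $\mathbf E_\nu[u\mid\mathcal F_Z]$ for non-negative or integrable $u$.*

*Proof.* Let $v$ be bounded and determined by $Z$, and let $f\ge0$ be bounded with compact support. Put
$$Y_t=\exp\Big\{-t\int_{Z^c}f\,d\Pi+\int_{Z^c}(1-e^{-tf})\,d\nu\Big\}.$$
By Definition 2.2, $x\notin Z(\Pi+\delta_x)$ if and only if $x\notin Z(\Pi)$. In that case, adding $x$ leaves $Z$ and $v$ unchanged and multiplies $Y_t$ by $e^{-tf(x)}$. The Mecke equation gives
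$$\mathbf E_\nu\Big[vY_t\int_{Z^c}f\,d\Pi\Big]=\mathbf E_\nu\Big[vY_t\int_{Z^c}fe^{-tf}\,d\nu\Big].$$
Hence $\mathbf E_\nu[vY_t]$ has zero derivative in $t$, and $\mathbf E_\nu[Y_1\mid\mathcal F_Z]=1$. This identifies the conditional Laplace functional. □

Given a reference measure $\rho$ and a complex $f\in L^1(\rho)$ with compact support, write
$$\mathcal E[f]=e^{-\int f\,d\rho}\prod_{x\in\Pi}(1+f(x)).$$
It has mean one under $\mathbf P_\rho$, and it is the density of $\mathbf P_{(1+f)\rho}$ when $f\ge-1$. Lemma 2.5 gives
$$\mathbf E_\rho\big[\mathcal E[f]\,\big|\,\mathcal F_Z\big]=\mathcal E[f\mathbb 1_Z].\tag{2.9}$$
The next lemma removes the compact support.

**Lemma 2.6.** *Let $\nu_k=\nu$ on $X_k$, and let $\mathbf P_{\nu_k}$ have density $L_k$ with respect to $\mathbf P_\rho$ on $\mathcal F_Z$. Let $G\ge1$ be determined by $Z$, and assume that $(GL_k)$ is uniformly integrable under $\mathbf P_\rho$. Then $\mathbf P_\nu$ has a density $L$ on $\mathcal F_Z$, and $GL_k\to GL$ weakly in $L^1(\mathbf P_\rho)$.*

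*If, in addition, $|F|\le G$ and $\mathbf E_{\nu_k}F_\omega\to\mathbf E_\nu F_\omega$ for every $\omega$, then $\mathbf E_\nu|F|<\infty$ and $\mathbf E_{\nu_k}F\to\mathbf E_\nu F$.*

*Proof.* By the Dunford–Pettis theorem, every subsequence of $(GL_k)$ has a weakly convergent subsequence. Write its limit as $GL$. Since $G\ge1$, also $L_k\to L$ weakly along it, so $L$ is a probability density on $\mathcal F_Z$.

For bounded $u$, put $\bar u(\omega)=\mathbf E_\nu u_\omega$. Then $u\mapsto\mathbf E_\rho[L\bar u]$ defines a probability measure on $\mathcal N$. If $u$ depends only on the points in $X_j$, then $\bar u(\omega)=\mathbf E_{\nu_k}u_\omega$ for $k\ge j$, and Lemma 2.5 gives
$$\mathbf E_\rho[L_k\bar u]=\mathbf E_{\nu_k}u=\mathbf E_\nu u.$$
The measure just defined is therefore $\mathbf P_\nu$. For $u$ determined by $Z$ we have $\bar u=u$, so $L$ is the density of $\mathbf P_\nu$ on $\mathcal F_Z$. In particular, $L$ does not depend on the subsequence, and $\mathbf E_\nu G<\infty$.

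For the last statement, put $u_k(\omega)=\mathbf E_{\nu_k}F_\omega/G(\omega)$ and $u(\omega)=\mathbf E_\nu F_\omega/G(\omega)$. These functions are bounded by one, and $u_k\to u$ pointwise. By Lemma 2.5,
$$\mathbf E_{\nu_k}F-\mathbf E_\nu F=\mathbf E_\rho[GL_k(u_k-u)]+\mathbf E_\rho[(GL_k-GL)u].$$
The first term tends to zero by uniform integrability, and the second by weak convergence. □

### 2.4 Proof of the main result

*Proof of Theorem 2.1.* **(i)** Suppose first that $\kappa$ is finite. In the sum defining $\Delta_SF(\varphi)$, group the sets $J$ according to $K=J\cap Z(\varphi+J)$. By Definition 2.2, $Z(\varphi+K)=Z(\varphi+J)$. Conversely, if $K\subseteq Z(\varphi+K)$, then the sets $J$ that produce $K$ are exactly $K\cup J'$ with $J'\subseteq S\setminus Z(\varphi+K)$. Hence
$$|\Delta_SF(\varphi)|\le\sum_{K\subseteq S}\mathbb 1_{K\subseteq Z(\varphi+K)}\,\big|\Delta_{S\setminus Z(\varphi+K)}F(\varphi+K)\big|.$$

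Put $m(\omega)=\int_{S\subseteq Z(\omega)^c}|\Delta_SF(\omega)|\,\Lambda_\kappa(dS)$. Let $\Pi$ and $\Gamma$ be independent Poisson processes with intensity measures $\mu$ and $\kappa$, so that $\Gamma$ has law $e^{-\kappa(X)}\Lambda_\kappa$. Integrate the last inequality using (2.3). The points of $S\setminus K$ inside the stopping set contribute a factor $e^{\kappa(Z)}$, so
$$\|F\|_\kappa\le e^{\kappa(X)}\,\mathbf E\big[\mathbb 1_{\Gamma(Z^c)=0}\,e^{\kappa(Z)}\,m(\Pi+\Gamma)\big],\qquad Z=Z(\Pi+\Gamma).$$

Apply Lemma 2.5 to the pair $(\Pi,\Gamma)$, viewed as a Poisson process on $X\times\{0,1\}$ with stopping set $Z\times\{0,1\}$. With $\omega=\Pi+\Gamma$, the conditional mean of $\mathbb 1_{\Gamma(Z^c)=0}\,m(\omega)$ is $e^{-\kappa(Z^c)}\|F_\omega\|_\kappa$. By (2.5), $\|F_\omega\|_\kappa\le3G(\omega)$. Using this bound for $\kappa_k$, we obtain in the general case
$$\|F\|_{\kappa_k}\le3\,\mathbf E_{\mu+\kappa_k}\big[Ge^{2\kappa_k(Z)}\big].\tag{2.10}$$

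Now put $\rho=\mu+\kappa$, and let $\gamma$ be a non-negative measure with $\gamma\le\rho$ and $\gamma\le2\kappa$. By (2.9), the law $\mathbf P_{\rho-\gamma|_{X_k}}$ has density at most $e^{\gamma(Z)}$ on $\mathcal F_Z$. Since $Ge^{\gamma(Z)}$ is $\mathbf P_\rho$-integrable by (2.1), Lemma 2.6 gives
$$\frac{d\mathbf P_{\rho-\gamma}}{d\mathbf P_\rho}\Big|_{\mathcal F_Z}\le e^{\gamma(Z)}.\tag{2.11}$$

With $\gamma=\kappa-\kappa_k$, this bounds the right-hand side of (2.10) by $3C_1$. Monotone convergence gives $\|F\|_\kappa\le3C_1$. We also have $\mathbf E_{\mu+\kappa_k}|F|\le C_1$, so (F) applies to $\eta_k$.

With $\gamma=\kappa-\eta_k$, (2.11) shows that the densities $L_k$ of $\mathbf P_{\mu+\eta_k}$ satisfy $GL_k\le Ge^{2\kappa(Z)}$. By (2.5) and Lemma 2.6, $F$ is $\mathbf P_{\mu+\eta}$-integrable and $\mathbf E_{\mu+\eta_k}F\to\mathbf E_{\mu+\eta}F$. Dominated convergence in the expansion for $\eta_k$ now proves (1.1).

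**(ii)** Take $\rho=\mu$ and $g_k=g\mathbb 1_{X_k}$. The identity $|\mathcal E[f]|^2=e^{\int|f|^2d\mu}\,\mathcal E[|1+f|^2-1]$ and (2.9) give, for $z\in\mathbb C$,
$$\mathbf E_\mu\Big[|\mathcal E[zg_k\mathbb 1_Z]|^2\exp\Big\{-|z|^2\int_Zg_k^2\,d\mu\Big\}\Big]=1.$$
By the Cauchy–Schwarz inequality, every $u\ge0$ satisfies
$$\mathbf E_\mu\big[u\,|\mathcal E[zg_k\mathbb 1_Z]|\big]\le\big(\mathbf E_\mu[u^2e^{|z|^2Q}]\big)^{1/2}.\tag{2.12}$$

Put $f_k(z)=\mathbf E_\mu[F\,\mathcal E[zg_k]]$. This function is entire, because $F$ and $\prod_{x\in\Pi}(1+s|g_k(x)|)$ are square integrable for every $s>0$. For $t\in[0,1]$ we have $f_k(t)=\mathbf E_{\mu+t\eta_k}F$. By (F), the Taylor coefficients of $f_k$ are
$$c_{n,k}=\frac1{n!}\int_{X_k^n}\overline{\Delta^n_\mu}\,d\eta^n.$$

The same reasoning applies to each section $F_\omega$. Replacing $\kappa$ by $r\kappa$ multiplies the costs by at most $r$, and $rw<\log2$. Thus (2.5) gives
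$$\big|\mathbf E_\mu[F_\omega\,\mathcal E[zg_k]]\big|\le\|F_\omega\|_{r\kappa}\le3G(\omega),\qquad|z|\le r.$$
Here $g_k$ may be replaced by $g_k\mathbb 1_{Z(\omega)^c}$, since $F_\omega$ ignores the points in $Z(\omega)$. Lemma 2.5 and (2.12) now give
$$|f_k(z)|\le3\,\mathbf E_\mu\big[G\,|\mathcal E[zg_k\mathbb 1_Z]|\big]\le3\sqrt{C_2},\qquad|z|\le r.\tag{2.13}$$

Fix $t\in[0,1]$. The density of $\mathbf P_{\mu+t\eta_k}$ on $\mathcal F_Z$ is $L_k=\mathcal E[tg_k\mathbb 1_Z]$. Taking $u=G\mathbb 1_B$ in (2.12), for arbitrary events $B$, shows that $(GL_k)$ is uniformly integrable. By (2.5) and Lemma 2.6, $F$ is $\mathbf P_{\mu+t\eta}$-integrable and $f_k(t)\to\mathbf E_{\mu+t\eta}F$.

By (2.13) and Vitali's theorem, $f_k$ converges locally uniformly in $\{|z|<r\}$. Hence $c_{n,k}$ converges to the $n$-th Taylor coefficient $c_n$ of the limit. Cauchy's estimate gives the bound on $c_n$, and evaluation at $z=1$ gives the expansion. □

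*Proof of Corollary 2.2.* If $|g|\le\varepsilon<R$, then all costs are at most $\varepsilon\ell$, and $Q\le\varepsilon^2\mu(Z)$. Part (ii) applies with any $r\in(1,R/\varepsilon)$ and $C_2\le C$. Letting $r\uparrow R/\varepsilon$ gives the stated bound. It remains to prove that the kernels are integrable.

Choose $\delta>0$ with $\delta\ell<\log2$ and $4\delta+\delta^2\le c$, and take $g\equiv\delta$. By (2.12) and Lemma 2.6,
$$\mathbf E_{(1+\delta)\mu}u\le\big(\mathbf E_\mu[u^2e^{\delta^2\mu(Z)}]\big)^{1/2}$$
for bounded $u\ge0$ determined by $Z$. Monotone convergence extends this to $u=Ge^{2\delta\mu(Z)}$, which gives (2.1) for $\eta=\delta\mu$. Thus $\|F\|_{\delta\mu}<\infty$ by (i). □

## 3 Optimality of the constants

Each of the three constants in Theorem 2.1 is a threshold for the convergence of the series itself, even for bounded $F$. We make no claim about the borderline values $w=\log2$ and $r=1$.

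**Theorem 3.1.** *In each of the following situations there is an example with $G=1$ in which all integrals in (1.1) converge absolutely but the series diverges.*

**(a)** *$F$ is $w$-certifiable outside $Z$ for a given $w>\log2$, $\eta\ll\mu$, and $|\eta|(Z)=0$.*

**(b)** *$F$ is determined by $Z$, and $\mathbf E_{\mu+|\eta|}e^{\theta|\eta|(Z)}<\infty$ for a given $\theta\in(0,2)$.*

**(c)** *$F$ is determined by $Z$, $\mathbf E_\mu e^{c\mu(Z)}<\infty$ for a given $c\in(0,1]$, and $\eta=\varepsilon\mu$ for any $\varepsilon>\sqrt c$.*

Taking $\varepsilon=\sqrt c/r$ in (c) shows that (2.2) with any $r\in(0,1)$ is insufficient.

*Proof.* In (a) and (b) let $X=\mathbb R$, and let $D$ be the distance from $0$ to the nearest point of $\Pi$ in $(-\infty,0]$, with $D=0$ if there is none.

**(a)** We use a Poisson version of the tribes function [1]. Choose $a\in(0,w-\log2)$. Let $\mu$ have density $a$ on $\mathbb R$, and let $\eta$ have density $w\mathbb 1_{(0,\infty)}$. Put $Z=(-\infty,0]$ and $M=2\lceil e^D\rceil$. Let $F$ be the indicator that each interval $(i-1,i]$, $1\le i\le M$, contains a point. In every section, $\{F=0\}$ is generated by the witnesses $(\emptyset,(i-1,i])$, which have cost $w$.

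The generating function $\Psi(u)=\mathbf E_\mu u^M$ is even and has radius of convergence $1$. By Pringsheim's theorem it is singular at $1$, and hence at $-1$. For $z\ge0$,
$$\mathbf E_{\mu+z\eta}F=\Psi(1-e^{-a-zw}).$$
Theorem 2.1(i), applied for small $z>0$, shows that the terms of (1.1) are absolutely convergent integrals and are the Taylor coefficients of this function at $0$.

The function is analytic along $(z_0,0]$, where $z_0=-(a+\log2)/w>-1$. The inner map is conformal at $z_0$ and sends it to $-1$. Convergence of (1.1) would therefore continue $\Psi$ analytically across $-1$, which is impossible.

**(b)** Let $\mu$ and $\eta$ be Lebesgue measure on $(-\infty,0]$ and on $(0,\infty)$, respectively. Choose $\beta\in(\theta,2)$, and put $M=D/\beta$, $Z=(-\infty,M]$ and $F=(-1)^{\Pi((0,M])}$. Then $\eta(Z)=M$ is exponentially distributed with rate $\beta>\theta$. For positive $x_1,\dots,x_n$ we have $\overline{\Delta^n_\mu}=(-2)^n\mathbf P_\mu\{M\ge\max_ix_i\}$. The $n$-th term of (1.1) is therefore $(-2/\beta)^n$.

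**(c)** Choose $a\in(1,e]$ with $c=a\log a-a+1$. Let $\mu$ be Lebesgue measure on $X=[0,\infty)$, and put
$$T=\inf\{n\ge1:\Pi([0,n/a])<n\},\qquad Z=X\cap[0,T/a].$$
For $z>0$ and $\zeta=z/a$, the hitting time formula [3] gives
$$\mathbf P_{z\mu}\{T=n\}=e^{-n\zeta}(n\zeta)^{n-1}/n!.$$
Since $T$ is $\mathbf P_\mu$-a.s. finite, $\mathbf E_\mu e^{c\mu(Z)}=a\sum_nn^{n-1}e^{-n}/n!<\infty$.

Let $F$ be the indicator that $T$ is a power of $2$. Then $\mathbf E_{z\mu}F=f(z)$, where
$$f(z)=\zeta^{-1}\Psi(\zeta e^{1-\zeta}),\qquad\Psi(u)=\sum_{n\in\{1,2,4,\dots\}}\frac{n^{n-1}e^{-n}}{n!}\,u^n.$$
By Corollary 2.2, the kernels are integrable and (1.1) is the Taylor series of $f(1+\varepsilon)$ in $\varepsilon$. By Hadamard's gap theorem, the unit circle is a natural boundary of $\Psi$.

The inequality $\log|z|^2\le\log a+|z|^2/a-1$ gives, for complex $z\ne0$,
$$a\log|\zeta e^{1-\zeta}|\le\tfrac12\big(|z-1|^2-c\big),$$
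with equality when $|z|^2=a$. So the formula for $f$ defines an analytic function in the disc $|z-1|<\sqrt c$.

Since $(\sqrt a-1)^2\le c\le1$, the boundary of this disc contains a point $z_0$ with $|z_0|^2=a$. At that point $|\zeta e^{1-\zeta}|=1$, and the map $z\mapsto\zeta e^{1-\zeta}$ is conformal because $|\zeta|=a^{-1/2}\ne1$. Thus $f$ cannot be continued across $z_0$, and the radius of convergence is exactly $\sqrt c$. □

## 4 Applications and examples

In the first three examples $Z=\emptyset$, so no moment condition needs to be checked.

**Example 4.1.** (*Largest term of a symmetric statistic.*) Let $f\ge0$ be a bounded symmetric function on $X^k$. Let $F(\Pi)$ be the supremum of $f$ over $k$-tuples of distinct points of $\Pi$, with $\sup\emptyset=0$. For $t\ge0$, the event $\{F>t\}$ is generated by witnesses $(\xi,\emptyset)$ with $|\xi|=k$. Hence (1.1) converges absolutely to $\mathbf E_{\mu+\eta}F$, for every $\mu$ and $f$, whenever $|\eta|\le\varepsilon\mu$ and $(1+\varepsilon)^k<2$.

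For instance, let $\mu$ be Lebesgue measure on $\mathbb R^d$, and let $A$ be the event that two points of $\Pi$ satisfy $|x-y|\le(1+|x|+|y|)^{-2}$. The expected number of such pairs is finite. So, with positive probability, a large ball is empty and there is no such pair outside it. Thus $\mathbf P_\mu(A^c)>0$.

No stopping set of a.s. finite volume determines $A$, because a close pair can always be inserted outside it. Moreover, $\mathbf P_\mu$ and $\mathbf P_{(1+\varepsilon)\mu}$ are mutually singular for $\varepsilon\ne0$. Nevertheless, (1.1) holds for $F=\mathbb 1_A$ and $\eta=\varepsilon\mu$ whenever $|\varepsilon|<\sqrt2-1$.

**Example 4.2.** (*Coverage by stations.*) Suppose each point $x$ of $\Pi$ serves the closed ball $B_s(x)\subset\mathbb R^d$. Let $A$ be the event that some point of a given set $K$ is not served. The union of the balls is closed, so $A$ is generated by the witnesses $(\emptyset,B_s(y))$, with $y$ in a countable dense subset of $K$. Thus (1.1) holds as soon as
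$$w=\sup_{y\in K}|\eta|(B_s(y))<\log2.$$
Here $K$ may be unbounded, and $\eta$ may be singular with respect to $\mu$.

Applying (2.4) to $t|\eta|$ and letting $t\uparrow w^{-1}\log2$, we find that the terms of order $n\ge N\ge1$ contribute at most $(w/\log2)^N\,\mathbf P_\mu(A)$. In particular,
$$\Big|\mathbf P_{\mu+\eta}(A)-\mathbf P_\mu(A)-\int\overline{\Delta^1_\mu}\,d\eta\Big|\le\Big(\frac w{\log2}\Big)^2\,\mathbf P_\mu(A).$$
The error of a gradient step is thus controlled by the mass moved within a single service area. The corresponding estimate in [11, (2.12)] is a tail of the series for $\exp\{2|\eta|(X)\}$.

**Example 4.3.** (*Isolated points.*) Let $s(\cdot)>0$ be measurable. The event that some $x\in\Pi$ has no other point within distance $s(x)$ is in general not monotone. It is generated by the witnesses $(\delta_x,B_{s(x)}(x))$. So (1.1) holds for its indicator whenever
$$\sup_x\,(1+h(x))\exp\{|\eta|(B_{s(x)}(x))\}<2.$$

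**Example 4.4.** (*Clusters.*) Join the points of $\Pi+\delta_0$ that lie within distance $s$ of each other. The closed $s$-neighbourhood $Z$ of the cluster of the origin is a stopping set. If $\mathbf E_\mu e^{c\mu(Z)}<\infty$, then Corollary 2.2 with $\ell=0$ gives (1.1) for every bounded function of this cluster and every perturbation with $|\eta|\le\varepsilon\mu$ and $\varepsilon<\sqrt c$.
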